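\documentclass[11pt]{amsart}
\usepackage{enumerate}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\newcommand{\indep}{\perp\!\!\!\perp}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\C{{\mathbb C}}
\def\Q{{\mathbb Q}}
\def\PP{{\mathbb P}}
\def\SX{{\mathbb S}_X}
\def\J{{\rm J}}
\def\zcl{{\rm zcl}}
\def\diag{{\rm diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Restriction}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title[A rank condition for nonlinear random coefficients models]{A rank condition for identification in nonlinear random coefficients models when regressors have limited variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

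\begin{abstract}
This paper gives a necessary and sufficient condition for local identification of the law of the random parameters in models whose reduced form coefficients are known analytic functions of these parameters. There can be several equations and the support of the exogenous regressors is arbitrary. If the linearization of the model at one parameter value is identified, then the model is locally identified at almost every value. Otherwise, no law with a continuous density is identified. The second statement rests on the construction, by reduction modulo a prime, of a differential operator which annihilates everything the data measure. We also give a sufficient condition for global identification of compactly supported laws and a necessary condition for identification of marginals. We apply the results to demand systems, peer effects, and short panels.
\end{abstract}

\maketitle

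\section{Introduction}
In most structural models with heterogeneous agents, the outcome is a nonlinear function of the random parameters. Identification of their law is well understood only in the linear case. There, for laws determined by their moments, it holds if and only if no nonzero polynomial vanishes on the support of the regressors (see Gaillac and Gautier \cite{GG}, also \cite{CFR}, and \cite{BP} for moments of a given order in panels). This criterion often fails for the reduced form of a structural model. It fails as soon as a regressor enters together with its square, or two equations share a regressor (see \cite{GG,HHM,Masten}). However, the reduced form coefficients are usually functions of fewer parameters, and the linear theory does not say whether such restrictions restore identification. Results for nonlinear models typically give sufficient conditions, such as completeness (see \cite{HNS}) or independence between the coefficients (see \cite{LP}). We know of no counterpart of the rank condition of parametric models (see \cite{Roth}) which can be checked on the model and is both necessary and sufficient.

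This paper provides one. It covers all models which are linear in finitely many functions of the regressors, with coefficients which are analytic in the random parameters, and all supports of the regressors. We show that such a model is locally identified somewhere if and only if one of its linearizations is identified, and it is then locally identified almost everywhere. For polynomial models and supports on which no nonzero polynomial vanishes, this reduces to the rank of a Jacobian matrix. With a scalar outcome, it means that the parameters of an individual could be recovered, locally, from her outcome and her marginal effects at one value of the regressors. Sufficiency is close to known uniqueness theorems in integral geometry. The main novelty is necessity, which does not follow from counting dimensions and is false for general analytic models. We prove that every polynomial relation between the gradients of the model has a power which is, up to a factor, the principal symbol of a differential operator annihilating the model exactly.

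Section \ref{s:prel} sets out the model and the notion of identification. Section \ref{s:main} contains the main results. Sections \ref{s:sys} and \ref{s:panel} apply them to systems of equations and to panel data. Three lemmas and the proofs are in the appendix.

\section{Preliminaries}\label{s:prel}
We write $\N$ and $\N_0$ for the positive and nonnegative integers, $e_j$ for the canonical basis vectors, and $\J f$ for the Jacobian matrix of $f$. The rank of $f$ at a point is the rank of $\J f$ there. For a multi-index $a$, $|a|$ is the sum of its entries. Analytic means real analytic and null means of Lebesgue measure zero. The Zariski closure $\zcl(V)$ of $V\subseteq\R^n$ is the set of common real zeros of the polynomials which vanish on $V$. The set $V$ is Zariski dense if $\zcl(V)=\R^n$. The principal symbol of a differential operator $P=\sum_{|a|\le m}c_a(\theta)\partial^a$ of order $m$ is $\sum_{|a|=m}c_a(\theta)\zeta^a$, and $P^*$ is its formal adjoint.

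The model is
\begin{equation}\label{model}
Y=v(X,\Theta),\quad \Theta\indep X,
\end{equation}
where $v$ is known, $Y\in\R^d$, $X\in\R^p$ has support $\SX$, and $\Theta$ takes values in a connected open set $\Omega\subseteq\R^K$. The true law of $\Theta$ is $\PP^*_{\Theta}$. As in \cite{GG}, the law of $v(x,\Theta)$ is treated as known for every $x\in\SX$. Two laws of $\Theta$ are observationally equivalent if they give the same collection of such laws.

\begin{definition}
The model is identified on $S\subseteq\Omega$ if any two observationally equivalent laws which coincide outside $S$ are equal. It is locally identified at $\theta$ if it is identified on a neighborhood of $\theta$.
\end{definition}

Identification on $S$ implies identification in the class of all laws carried by $S$. Local identification at $\theta$ means that the data detect every rearrangement of the mass near $\theta$, whatever the law is elsewhere. Neither notion involves densities or independence between the components of $\Theta$.

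The next restriction is maintained, except in Proposition \ref{p:dist}.

\begin{assumption}[$\mathcal{R}_S$]
There exist $N\in\N$, an analytic map $\gamma:\Omega\to\R^N$, and $d\times N$ matrices $A(x)$ such that $v(x,\theta)=A(x)\gamma(\theta)$ for all $x\in\SX$ and $\theta\in\Omega$.
\end{assumption}

No smoothness of $A$ is required. For $d=1$, this is the series specification in Section 3 of \cite{GG}, with coefficients which are known functions of the heterogeneity. Define
$$U=\{A(x)^{\top}t:\ x\in\SX,\ t\in\R^d\},\qquad W=\zcl(U).$$
The data are the values on $U$ of the characteristic function of $\gamma(\Theta)$.

\section{The nonlinear random coefficients model}\label{s:main}
The linearization of \eqref{model} at $\theta$ is the linear random coefficients model
$$Y=v(X,\theta)+\J_{\theta}v(X,\theta)\Gamma,\quad \Gamma\indep X.$$
It reveals the characteristic function of $\Gamma$ on the cone of gradients
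$$C_{\theta}=\{\nabla_{\theta}(t^{\top}v(x,\theta)):\ x\in\SX,\ t\in\R^d\}=\J\gamma(\theta)^{\top}U.$$
By the linear theory, compactly supported laws of $\Gamma$ are identified if and only if $C_{\theta}$ is Zariski dense in $\R^K$. We then say that the \emph{rank condition} holds at $\theta$, and we denote by $\Omega_R$ the set of such $\theta$. We say that $\PP^*_{\Theta}$ is bounded below on an open ball $B\subseteq\Omega$ if it dominates a positive multiple of the Lebesgue measure on $B$. Our main result is the following dichotomy.

\begin{theorem}\label{t:main}
Assume $\mathcal{R}_S$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $\Omega_R\ne\emptyset$, then $\Omega_R$ is open, $\Omega\setminus\Omega_R$ is null, and the model is locally identified at every point of $\Omega_R$.
\item If $\Omega_R=\emptyset$ and $\PP^*_{\Theta}$ is bounded below on a ball $B$, then $\PP^*_{\Theta}$ is observationally equivalent to a different law which coincides with it outside $B$.
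\end{enumerate}
Hence the rank condition at one point, local identification at one point, and local identification at almost every point are equivalent.
\end{theorem}

When $\gamma$ is the identity and $A(x)=(1,x^{\top})$, the rank condition is $\mathcal{R}_{L,3}$ (i) in \cite{GG}. The converse in Theorem 1 of \cite{GG} perturbs a density on a cube of $\R^N$, so it is silent when the coefficients lie on a set $\gamma(\Omega)$ of lower dimension. Our condition also differs from the nonparametric rank condition of \cite{CCLN}. The latter is injectivity of the derivative with respect to the unknown law, which here is the identification problem itself.

\subsection{The rank condition holds: local and global identification}
We call \emph{family} an analytic map $w$ from an open subset of a Euclidean space into $W$, and we set
$$\Phi_u(\theta)=\nabla_u\big(w(u)^{\top}\gamma(\theta)\big).$$
By Lemma \ref{l:rank}, $\theta\in\Omega_R$ if and only if $\Phi_u$ has rank $K$ at $\theta$ for some family and some $u$. Let $S\subseteq\Omega$ be compact.

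\begin{assumption}[$\mathcal{R}_G$]
For some family and some $u_0$, $\Phi_{u_0}$ is one-to-one on $S$ and has rank $K$ at every point of $S$.
\end{assumption}

\begin{theorem}\label{t:global}
Under $\mathcal{R}_S$ and $\mathcal{R}_G$, the model is identified on $S$.
\end{theorem}

The family takes values in $W$ and not only in $U$, so $\SX$ can be countable. $\mathcal{R}_G$ is a form of the Bolker condition. Uniqueness for analytic Radon transforms under that condition is obtained by microlocal analysis in \cite{BQ,HZ} and, in general form, in Theorem 1.8 of \cite{MST}. Once $U$ is replaced by $W$, Theorem \ref{t:global} is a variant of these results. We give a direct proof by a recursion on moments.

\begin{remark}
The rank condition alone does not give global identification, even if $\gamma$ is one-to-one. Take $v(x,\theta)=\cos(\theta-x)$, $\Omega=(0,2\pi)$, and $\SX=\{0,\pi/2\}$. Then $\Omega_R=\Omega$, but the uniform laws on $\{\pi/4,5\pi/4\}$ and on $\{3\pi/4,7\pi/4\}$ are observationally equivalent.
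\end{remark}

\subsection{The rank condition fails: differential operators and marginals}
If $\Omega_R=\emptyset$, the gradients satisfy a polynomial equation $H(\theta,\zeta)=0$. In the linear model, $H$ can be taken free of $\theta$ and $H(\partial)$ annihilates all the functions $e^{it^{\top}v(x,\cdot)}$. This is the argument in \cite{CFR,GG}. In a nonlinear model, $H(\theta,\partial)$ only removes the term of highest degree in $t$. The other terms have to be removed by corrections which depend on neither $x$ nor $t$. The next theorem shows that this is always possible for a power of $H$.

\begin{theorem}\label{t:op}
Assume $\mathcal{R}_S$. Let $H(\theta,\zeta)$ be a nonzero homogeneous polynomial in $\zeta$, with coefficients analytic on $\Omega$, such that $H(\theta,\cdot)$ vanishes on $C_{\theta}$ for all $\theta\in\Omega$. There exist $j\in\N$, an analytic function $\chi\not\equiv0$, and a differential operator $P$ on $\Omega$, with real analytic coefficients and principal symbol $\chi H^j$, such that
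\begin{equation}\label{e:kill}
\forall x\in\SX,\ \forall t\in\R^d,\quad Pe^{it^{\top}v(x,\cdot)}=0.
\end{equation}
\end{theorem}

The closest results we know are the descriptions of characteristic varieties of $\mathcal{D}$-modules in \cite{Kash,Sabbah}, which rely on resolution of singularities. Our proof does not use them. It combines a Gr\"obner basis (see \cite{SST}) with the fact that, modulo a prime $\ell$, the $\ell$-th derivative of an exponential has only two terms. The idea of using this fact to study differential equations in characteristic zero comes from \cite{Katz} (see also \cite{Kont}).

Because Theorem \ref{t:op} prescribes the symbol, it also bears on marginals. In the linearized model with compactly supported laws, the law of $\xi^{\top}\Gamma$ is identified if and only if $\xi\in\zcl(C_{\theta})$. The same condition remains necessary in the nonlinear model.

\begin{theorem}\label{t:marg}
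Assume $\mathcal{R}_S$. There is a null set $\Omega_0$, depending only on $v$ and $\SX$, with the following property. Let $\PP^*_{\Theta}$ be bounded below on a ball $B$ and let $\psi\in C^{\infty}(\Omega)$ be real valued. If $\nabla\psi(\theta)\notin\zcl(C_{\theta})$ for some $\theta\in B\setminus\Omega_0$, then there is an observationally equivalent law, equal to $\PP^*_{\Theta}$ outside $B$, under which $\psi(\Theta)$ has a different law.
\end{theorem}

\begin{example}
Let $Y=\alpha+\beta(X-\tau)^2$ and $\Theta=(\alpha,\beta,\tau)$. We can take $H=\zeta_3^2-4\beta^2\zeta_1\zeta_2$ and
$$P=\partial_{\tau}^2-4\beta^2\partial_{\alpha}\partial_{\beta}-2\beta\partial_{\alpha}.$$
Since $H(\theta,e_3)\ne0$, the law of the turning point $\tau$ is not identified, whatever $\SX$ is. The necessary condition of Theorem \ref{t:marg} is not sufficient. Indeed, $e_1\in C_{\theta}$ when $\SX=\R$, but $P\alpha\ne0$, so adding a suitable $P^*\phi$ to the density changes the mean of $\alpha$ and not the data.
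\end{example}

\subsection{Regressors with finite support and models which violate $\mathcal{R}_S$}
When $\SX$ is finite, $\mathcal{R}_S$ holds for every $v$ which is analytic in $\theta$, and $C_{\theta}$ is a finite union of vector spaces. The rank condition then means that $v(x,\cdot)$ has rank $K$ at $\theta$ for a single $x\in\SX$. So no finite support, however large, identifies an analytic model with more random parameters than outcomes.

When $\SX$ is infinite, analyticity cannot replace $\mathcal{R}_S$ in Theorem \ref{t:main} (ii).

\begin{proposition}\label{p:dist}
Let $Y=\alpha+|X-\tau|_2$, where $|\cdot|_2$ is the Euclidean norm of $\R^2$, $\Theta=(\alpha,\tau)$, and $\Omega=\R\times\{|\tau|_2<1\}$. Let $\SX\subseteq\{|x|_2>1\}$ have a nonempty interior. The rank condition fails everywhere, yet the model is identified on every compact subset of $\Omega$.
\end{proposition}

\section{Systems of equations with random coefficients}\label{s:sys}
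\begin{assumption}[$\mathcal{R}_P$]
\textup{(i)} $\mathcal{R}_S$ holds and the entries of $A$ are polynomials; \textup{(ii)} $\SX$ is Zariski dense in $\R^p$.
\end{assumption}

$\mathcal{R}_P$ (ii) holds if $\SX$ contains a ball or a product of infinite sets. Under $\mathcal{R}_P$, we set $v(x,\theta)=A(x)\gamma(\theta)$ for all $x\in\R^p$ and, for $t\in\R^d$,
$$\Psi_{x,t}(\theta)=\big(v(x,\theta),\ \nabla_x(t^{\top}v(x,\theta))\big)\in\R^{d+p}.$$

\begin{theorem}\label{t:poly}
Under $\mathcal{R}_P$, $\theta\in\Omega_R$ if and only if $\Psi_{x,t}$ has rank $K$ at $\theta$ for some $(x,t)\in\R^p\times\R^d$. In particular, the order condition $K\le d+p$ is necessary for local identification. If, for some $(x,t)$, $\Psi_{x,t}$ is one-to-one and has rank $K$ on $\Omega$, then the model is identified on every compact subset of $\Omega$.
\end{theorem}

The point $x$ need not belong to $\SX$. In the next two examples, $\mathcal{R}_P$ (ii) is assumed.

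\begin{example}[Linear expenditure system]
There are $n\ge2$ goods and $X=(\pi,m)$ consists of the prices and the income. The expenditures are
$$Y_k=\pi_kc_k+b_k(m-\pi^{\top}c),\quad k=1,\dots,n,$$
where $c\in\R^n$ and the shares $b_k$ are positive and sum to one. All $K=2n-1$ parameters are random. At $x=(0,1)$ and $t=e_1$, we have $v=b$ and $\nabla_{\pi}v_1=((1-b_1)c_1,-b_1c_2,\dots,-b_1c_n)$. So $\Psi_{x,t}$ has a smooth left inverse. Hence arbitrarily small variation in prices and income identifies the joint law of the preference parameters among compactly supported laws.
\end{example}

\begin{example}[Heterogeneous peer effects]
The outcomes of a group of size $n$ satisfy
$$Y=\diag(\beta)GY+X+\alpha,$$
where $\Theta=(\alpha,\beta)\in\R^n\times(0,1)^n$ and $G$ is a known matrix with nonnegative entries and row sums at most one. The order condition holds with equality. The vector $s=\nabla_x(t^{\top}v)=(I-G^{\top}\diag(\beta))^{-1}t$ satisfies
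$$s-t=G^{\top}\diag(s)\beta.$$
If $G$ is singular, $s$ stays in a proper affine subspace, so $\Psi_{x,t}$ never has rank $2n$. If $G$ is invertible, take $t=(1,\dots,1)^{\top}$. The entries of $s$ are then at least one, so $\beta$ is a smooth function of $s$ and $\alpha$ is a smooth function of $(v,s)$. Hence the model is identified on every compact set if $\det G\ne0$, and on no ball if $\det G=0$. For instance, it is identified for the complete network with equal weights and not for a star with $n\ge3$. \cite{Masten} studies systems in which the coefficients on $X$ are also random and obtains the marginal laws of the interaction effects.
\end{example}

\section{Panel data models with a scalar regressor}\label{s:panel}
Consider the equations
\begin{equation}\label{e:panel}
Y_k=f(X_k,\Theta),\quad k=1,\dots,T,
\end{equation}
where $f(x,\theta)$ is a polynomial in the scalar $x$ with coefficients analytic in $\theta$.

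\begin{assumption}[$\mathcal{R}_{PD}$]
\textup{(i)} The support of $(X_1,\dots,X_T)$ is Zariski dense in $\R^T$; \textup{(ii)} for some $\theta$, the $K$ polynomials $\partial_{\theta_j}f(\cdot,\theta)$ are linearly independent.
\end{assumption}

\begin{corollary}\label{c:panel}
Under $\mathcal{R}_{PD}$, model \eqref{e:panel} is locally identified almost everywhere if $K\le2T$ and nowhere if $K>2T$. If $f$ is linear in $\theta$ and $K\le2T$, it is identified on every compact set.
\end{corollary}

Theorem 4 in \cite{GG} recovers $T+1$ coefficients of consecutive powers with $T$ periods. It allows for additive errors and restricts the tails of one coefficient only. Other exponents are left aside there because they lead to generalized Vandermonde matrices. For bounded coefficients, Corollary \ref{c:panel} shows that the exact number is $2T$, whatever the exponents. Independent additive errors change nothing once their laws are known, provided the zeros of their characteristic functions are nowhere dense.

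\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\setcounter{subsection}{0}

\section*{\bf APPENDIX}

\subsection{Complements}
\subsubsection{The cone of gradients}
We use three facts on semialgebraic sets. Such a set is a finite union of points and of analytic images of open cubes (Proposition 2.9.10 in \cite{BCR}). Its image by a polynomial map is semialgebraic (Section 2.2 in \cite{BCR}). If it is null, the product of the nonzero polynomials which define it vanishes on it, so it is not Zariski dense.

\begin{lemma}\label{l:rank}
$\theta\in\Omega_R$ if and only if $\Phi_u$ has rank $K$ at $\theta$ for some family and some $u$.
\end{lemma}
\begin{proof}
The matrix $\J\Phi_u(\theta)^{\top}$ is the Jacobian matrix of $u\mapsto\J\gamma(\theta)^{\top}w(u)$. Also, a polynomial vanishes on $C_{\theta}$ if and only if it vanishes on the semialgebraic set $\J\gamma(\theta)^{\top}W$. If the rank is $K$ for some family and some $u$, this set has an interior point, so it is Zariski dense. Otherwise it is null, by the first fact and Sard's theorem, so it is not Zariski dense.
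\end{proof}

\begin{lemma}\label{l:spec}
There is a null set $\Omega_0$ such that, for $\theta_0\in\Omega\setminus\Omega_0$, every nonzero real homogeneous polynomial which vanishes on $C_{\theta_0}$ equals $H(\theta_0,\cdot)$ for some $H$ as in Theorem \ref{t:op}.
\end{lemma}
\begin{proof}
Fix a degree $m$. There are finitely many points $w^{(k)}\in U$ such that a form of degree $m$ on $\R^N$ which vanishes at these points vanishes on $U$. So the forms $h$ of degree $m$ which vanish on $C_{\theta}$ are the kernel of $h\mapsto(h(\J\gamma(\theta)^{\top}w^{(k)}))_k$. The matrix of this map is analytic in $\theta$, hence has its maximal rank $r$ outside a null set. Given a minor of size $r$, Cramer's rule yields vectors whose entries are zero or, up to sign, minors of size $r$. They lie in the kernel for all $\theta$, because all minors of size $r+1$ vanish. They span it wherever the given minor is nonzero. We take for $\Omega_0$ the union over $m$ of the null sets.
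\end{proof}

\subsubsection{Primes in differential rings}
The next lemma allows us to reduce analytic functions modulo a prime. Its proof is a standard ranking argument of differential algebra (see \cite{Kolchin}).

\begin{lemma}\label{l:prime}
Let $y_1,\dots,y_n$ belong to a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_K$. Only finitely many primes are invertible in the ring $R$ generated over $\Z$ by all $y_{a,k}=\partial^ay_k$.
\end{lemma}
\begin{proof}
Order the indices $(a,k)$ by $|a|$, then by $k$, then lexicographically in $a$. Each index has finitely many predecessors and adding a fixed multi-index to $a$ preserves the order. Call $(a,k)$ dependent if $y_{a,k}$ is algebraic over the field generated by the earlier $y$'s. Clearing denominators in the minimal polynomial then gives a relation with integer coefficients between $y_{a,k}$ and the earlier $y$'s. Its partial derivative in $y_{a,k}$ has a nonzero value $s_{a,k}$. Applying $\partial^c$ to the relation, with $c\ne0$, yields
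\begin{equation}\label{e:sep}
s_{a,k}\,y_{a+c,k}\in\Z\big[y_{a',k'}:\ (a',k')<(a+c,k)\big].
\end{equation}
By Dickson's lemma, there is a finite set $F$ of dependent indices such that every dependent index is $(a+c,k)$ for some $(a,k)\in F$ and $c\in\N_0^K$. Let $s$ be the product of the $s_{a,k}$ over $F$. Let $R_1$ be the ring generated by $1/s$ and the $y$'s up to the last index in $F$. By \eqref{e:sep} and induction, $R[1/s]$ is generated over $R_1$ by the later $y$'s whose indices are not dependent. These are algebraically independent over $R_1$. So $R[1/s]$ is a polynomial ring over $R_1$, and a prime which is invertible in $R$ is invertible in $R_1$.

The ring $R_1$ is finitely generated, so the Nullstellensatz gives a homomorphism from $R_1$ to $\overline{\Q}$. Its image is integral over $\Z[1/M]$ for some $M\in\N$. Hence a prime which is invertible in $R_1$ divides $M$.
\end{proof}

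\subsection{Proofs}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
We use Theorems \ref{t:global} and \ref{t:marg}, which are proved below. Let $\theta\in\Omega_R$. By Lemma \ref{l:rank}, a minor of size $K$ of some $\J\Phi_u$ is nonzero at $\theta$. This minor is analytic on the connected set $\Omega$. So it is nonzero on an open set with null complement, and this set is included in $\Omega_R$. Moreover, $\mathcal{R}_G$ holds on a small closed ball around $\theta$. This proves (i).

For (ii), take $\theta\in B\setminus\Omega_0$ and $\xi\notin\zcl(C_{\theta})$, and apply Theorem \ref{t:marg} to $\psi(\cdot)=\xi^{\top}\cdot$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:global}]
Let $\mu$ be the difference of two observationally equivalent laws which coincide outside $S$. Suppose that $\mu\ne0$. Denote by $S_0\subseteq S$ its support and by $\|\mu\|$ its total variation. For $k\in\N_0$, the polynomial $w\mapsto\int(w^{\top}\gamma)^kd\mu$ vanishes on $U$, hence on $W$. So the family in $\mathcal{R}_G$ satisfies, for all $u$ and $\lambda>0$,
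\begin{equation}\label{e:zero}
\int e^{\lambda w(u)^{\top}\gamma}d\mu=0.
\end{equation}

\emph{Step 1: an exposed point.} For $u$ close to $u_0$, $\Phi_u$ still has rank $K$ on $S$. It is also one-to-one on $S$. Otherwise, there are $u_n\to u_0$ and $\theta_n\ne\theta_n'$ in $S$ with $\Phi_{u_n}(\theta_n)=\Phi_{u_n}(\theta_n')$. Along a subsequence, $\theta_n$ and $\theta_n'$ converge, necessarily to the same point. Their normalized difference then has a limit point in the kernel of $\J\Phi_{u_0}$, which is impossible.

The function $h(u)=\max_{S_0}w(u)^{\top}\gamma$ is locally Lipschitz, so it is differentiable at some $u$ close to $u_0$. At this $u$, every maximizer $\theta$ satisfies $\Phi_u(\theta)=\nabla h(u)$. Hence the maximizer $\theta_0$ is unique. We move this $u$ to the origin, keep $K$ coordinates of $u$ for which the rows of $\J\Phi_0(\theta_0)$ are independent, and freeze the others. For $u\in\C^K$ near $0$, define
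$$g(u,\theta)=w(u)^{\top}(\gamma(\theta)-\gamma(\theta_0)),\qquad \eta(u,\theta)=\nabla_ug(u,\theta).$$
Then $g(0,\cdot)<0$ on $S_0\setminus\{\theta_0\}$, $\eta(u,\theta_0)=0$, and $\J_{\theta}\eta(0,\theta_0)$ is invertible. By \eqref{e:zero} and analytic continuation, $\int e^{\lambda g(u,\cdot)}d\mu=0$.

\emph{Step 2: a recursion.} Write $|u|=\max_j|u_j|$. The map $(u,\theta)\mapsto(u,\eta)$ is biholomorphic near $(0,\theta_0)$. So there are $r_0,\rho\in(0,1]$, $C_0>0$, and holomorphic functions $F_{jk,b}$ such that, for $|u|\le r_0$ and $\theta$ near $\theta_0$,
$$\partial_{u_j}\eta_k=\sum_{b\in\N_0^K}F_{jk,b}(u)\eta^b,\qquad \sum_b|F_{jk,b}(u)|\rho^{|b|}\le C_0.$$
Set $C_1=(e/\rho)(1+eC_0/\rho)$ and $\delta=1/(2eKC_1)$, so that $\delta\le\rho/e$. Take an open ball $B$ around $\theta_0$ so small that, on its closure and for $|u|\le r_0$, the expansion holds, $|\eta|\le\delta$, and $\eta(0,\cdot)$ is one-to-one. Then take $r\in(0,r_0)$ and $\kappa_0>0$ such that ${\rm Re}\,g(u,\cdot)\le-\kappa_0$ on $S_0\setminus B$ for $|u|\le r$. Define
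$$M_a(u)=\int_Be^{\lambda g(u,\cdot)}\eta(u,\cdot)^ad\mu,\quad a\in\N_0^K.$$
By Step 1, $|M_0(u)|\le\|\mu\|e^{-\kappa_0\lambda}$ for $|u|\le r$. Differentiation gives
\begin{equation}\label{e:rec}
\lambda M_{a+e_j}=\partial_{u_j}M_a-\sum_{k=1}^Ka_k\sum_bF_{jk,b}M_{a-e_k+b}.
\end{equation}

\emph{Step 3: the moments are exponentially small.} We use a scale of norms, as in Ovsyannikov's method \cite{Ovs}. For $s\in[0,1]$, let $\rho_s=\rho e^{-s}$ and
$$\mathcal{N}(s)=\sup\big\{|M_a(u)|\rho_s^{-|a|}:\ a\in\N_0^K,\ |u|\le sr\big\}.$$
On $S_0\cap B$ and for $|u|\le r$, we have ${\rm Re}\,g\le K\delta r$ and $|\eta|\le\rho_1$. Hence $\mathcal{N}(1)\le\|\mu\|e^{\lambda r/(2eC_1)}$.

Let $n\in\N$, $s'=s+1/n\le1$, and $|u|\le sr$. By Cauchy's inequality, the first term on the right of \eqref{e:rec} is bounded by $(n/r)\mathcal{N}(s')\rho_s^{|a|}$. Because $|a|e^{-|a|/n}\le n$, the second is bounded by
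$$|a|C_0\mathcal{N}(s')\rho_{s'}^{|a|-1}\le n(eC_0/\rho)\mathcal{N}(s')\rho_s^{|a|}.$$
Dividing by $\lambda\rho_s^{|a|+1}$, we obtain
$$\mathcal{N}(s)\le\max\Big(\|\mu\|e^{-\kappa_0\lambda},\ \frac{C_1n}{\lambda r}\mathcal{N}(s+1/n)\Big).$$
For large $\lambda$, take $n=\lfloor\lambda r/(eC_1)\rfloor$ and iterate $n$ times. With $\kappa=\min(\kappa_0,r/(2eC_1))$, this yields
$$\mathcal{N}(0)\le\max\big(\|\mu\|e^{-\kappa_0\lambda},e^{-n}\mathcal{N}(1)\big)\le e\|\mu\|e^{-\kappa\lambda}.$$

\emph{Step 4: conclusion.} The set $B'=\{\theta\in B:\ g(0,\theta)>-\kappa\}$ is a neighborhood of $\theta_0$. For every $a$, the function
$$\lambda\in\C\mapsto\int_{B'}e^{\lambda(g(0,\cdot)+\kappa)}\eta(0,\cdot)^ad\mu$$
is entire of exponential type and bounded for ${\rm Re}\,\lambda\le0$. It is also bounded for $\lambda>0$, by Step 3 and because the same integral over $B\setminus B'$ is. By the Phragm\'en--Lindel\"of theorem in the two remaining quadrants, it is bounded, hence constant. It tends to $0$ as $\lambda\to-\infty$. So $\int_{B'}\eta(0,\cdot)^ad\mu=0$ for all $a$. By the Stone--Weierstrass theorem, $\mu$ vanishes on $B'$. This contradicts $\theta_0\in S_0$.
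\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:op}]
Let $L$ be the field of fractions of the ring of analytic functions on $\Omega$, with the derivations $\partial_i=\partial/\partial\theta_i$. In this proof, $w=(w_1,\dots,w_N)$ are indeterminates and $\partial_i$ acts on $L[w]$ through the coefficients. Define
$$g=w^{\top}\gamma,\qquad g_i=\partial_ig,\qquad \nabla_if=\partial_if+g_if.$$
The operators $\nabla_i=e^{-g}\partial_ie^{g}$ commute. Let $\mathcal{J}$ be the ideal of all $f\in L[w]$ which vanish at every point of $U$. It is stable under the $\nabla_i$. Write $H=\sum_{|a|=m}h_a\zeta^a$, where $m\ge1$ because $0\in C_{\theta}$. The hypothesis is that $H(g_1,\dots,g_K)\in\mathcal{J}$.

Let $\mathcal{D}$ be the ring of finite sums $\sum c_{a,b}w^bD^a$ with $c_{a,b}\in L$. Here the $w_n$ are central, the $D_i$ commute, and $D_ic=cD_i+\partial_ic$ for $c\in L$. This ring acts on $L[w]$, with $D_i$ acting as $\nabla_i$. The set
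$$\mathcal{I}=\{E\in\mathcal{D}:\ E\cdot1\in\mathcal{J}\}$$
is a left ideal. It suffices to find an element of $\mathcal{I}$ which is free of $w$ and has principal symbol $H^j$. Indeed, multiplying it by a common denominator $\chi$ gives $P$ such that $Pe^{w^{\top}\gamma}=0$ for all $w\in U$. As $U$ is stable under real scalings, $Pe^{sw^{\top}\gamma}=0$ for all real $s$, hence for $s=i$. This is \eqref{e:kill}.

\emph{Step 1: a Gr\"obner basis.} Order the monomials $w^bD^a$ by $|b|$, then by $|a|$, then lexicographically. Divisibility of monomials refers to their exponents. By Dickson's lemma, there are finitely many $G_k\in\mathcal{I}$, with leading coefficient one, such that the leading monomial of every nonzero element of $\mathcal{I}$ is divisible by that of some $G_k$. Call standard the monomials which are divisible by none of these leading monomials. Then
\begin{equation}\label{e:std}
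\text{no nonzero combination of standard monomials belongs to }\mathcal{I}.
\end{equation}
Fix an integer $\nu$ larger than the degree in $D$ of every $G_k$, and give $w^bD^a$ the weight $\nu|b|+|a|$. The weight of $E\in\mathcal{D}$ is the largest weight of its monomials. Denote by $\sigma(E)\in L[w,\zeta]$ the part of $E$ of that weight, with $D$ replaced by $\zeta$. Moving $D_i$ past a coefficient only creates terms of lower weight, so $\sigma$ is multiplicative. By the choice of $\nu$, the monomials of $\sigma(G_k)$ have the largest degree in $w$ which occurs in $G_k$. Hence either $G_k$ is free of $w$ and $\sigma(G_k)$ is its principal symbol, or $\sigma(G_k)(0,\zeta)=0$.

Let $\mathfrak{a}\subseteq L[\zeta]$ be the homogeneous ideal generated by the principal symbols of the $G_k$ which are free of $w$. If $H^j\in\mathfrak{a}$ for some $j$, write $H^j=\sum q_k\sigma(G_k)$ over these $k$, with $q_k$ homogeneous of the appropriate degrees. Then $\sum q_k(D)G_k$ is the required element. So suppose that no power of $H$ belongs to $\mathfrak{a}$. By the Nullstellensatz and homogeneity, there exists $z\in\overline{L}^K$, where $\overline{L}$ is an algebraic closure of $L$, such that
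\begin{equation}\label{e:z}
H(z)=1\quad\text{and}\quad\sigma(G_k)(0,z)=0\ \text{ for all }k.
\end{equation}

\emph{Step 2: choice of a prime and division.} The derivations extend uniquely to $\overline{L}$ and still commute. Let $R\subseteq\overline{L}$ be the ring generated by the entries of $\gamma$ and $z$, the coefficients of $H$ and of the $G_k$, and all their derivatives. By Lemma \ref{l:prime}, there is a prime $\ell>\nu$ such that $1\notin\ell R$. The ring $R_0=R\cap L$ is stable under the derivations. Let $\mathcal{D}_0\subseteq\mathcal{D}$ be the subring of elements with coefficients in $R_0$.

Every $E\in\mathcal{D}_0$ can be written as
\begin{equation}\label{e:div}
E=\sum_kQ_kG_k+{\rm rem}(E),
\end{equation}
where $Q_k\in\mathcal{D}_0$, the weight of $Q_kG_k$ is at most that of $E$, and ${\rm rem}(E)\in\mathcal{D}_0$ is a combination of standard monomials. To see this, order the monomials by weight and break ties with the first order. By the choice of $\nu$, each $G_k$ has the same leading monomial in both orders. Remove the largest nonstandard term of $E$ in the new order by subtracting some $cw^bD^aG_k$, where $c\in R_0$ is the coefficient of this term. The other terms which change are smaller. Each monomial has finitely many predecessors in the new order, so repeating this operation leads to \eqref{e:div}.

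\emph{Step 3: an annihilator modulo $\ell$.} By the formulas of Leibniz and Fa\`a di Bruno,
$$\nabla_i^{\ell}=\sum_{n=0}^{\ell}\binom{\ell}{n}\Big(\sum_{\Pi}\prod_{V\in\Pi}\partial_i^{\#V}g\Big)\partial_i^{\ell-n},$$
where $\Pi$ runs over the partitions of a set with $n$ elements. Modulo $\ell$, only $n=0$ and $n=\ell$ remain. Translations act on the partitions of $\Z/\ell\Z$, and all orbits have size $\ell$ except those of the two trivial partitions. Hence, as operators on $R_0[w]/\ell R_0[w]$,
$$\nabla_i^{\ell}=g_i^{\ell}+\Delta_i,\qquad\text{where}\quad\Delta_if=\partial_i^{\ell}f+(\partial_i^{\ell}g)f.$$
Because $\partial_k(g_i^{\ell})$ is a multiple of $\ell$, the operators $\nabla_i^{\ell}$, $g_i^{\ell}$, and $\Delta_i$, for $i=1,\dots,K$, all commute modulo $\ell$. Define $f_c=\Delta_1^{c_1}\cdots\Delta_K^{c_K}1\in R_0[w]$. As $g$ is linear in $w$, $f_c$ has degree at most $|c|$. Modulo $\ell$, we have
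$$H(g_1,\dots,g_K)^{\ell}\equiv\sum_{|a|=m}h_a^{\ell}\prod_{i=1}^K(\nabla_i^{\ell}-\Delta_i)^{a_i}1\equiv E\cdot1,$$
where
$$E=\sum_{|a|=m}\sum_{c\le a}(-1)^{|c|}\binom{a}{c}h_a^{\ell}D^{\ell(a-c)}f_c\in\mathcal{D}_0.$$
A term with $c\ne0$ has weight at most $\ell(m-|c|)+\nu|c|<\ell m$. So $E$ has weight $\ell m$ and $\sigma(E)=\sum_ah_a^{\ell}\zeta^{\ell a}$.

\emph{Step 4: contradiction.} By Step 3, $E\cdot1=H(g_1,\dots,g_K)^{\ell}+\ell F$ for some $F\in R_0[w]$. This polynomial is also an element of $\mathcal{D}_0$ and $F\cdot1=F$. Hence $E-\ell F\in\mathcal{I}$. By \eqref{e:div}, ${\rm rem}(E)-\ell\,{\rm rem}(F)\in\mathcal{I}$, so it is zero by \eqref{e:std}. Taking the terms of weight $\ell m$ in \eqref{e:div}, we obtain $q_k\in R_0[w,\zeta]$ such that
$$\sum_ah_a^{\ell}\zeta^{\ell a}-\sum_kq_k\sigma(G_k)\in\ell R_0[w,\zeta].$$
Evaluate at $(w,\zeta)=(0,z)$. By \eqref{e:z}, $\sum_ah_a^{\ell}z^{\ell a}\in\ell R$. But this sum is congruent to $H(z)^{\ell}=1$ modulo $\ell R$. This contradicts the choice of $\ell$.
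\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:marg}]
Take $\Omega_0$ from Lemma \ref{l:spec}. Because $C_{\theta}$ is a cone, some homogeneous polynomial vanishes on $C_{\theta}$ and not at $\nabla\psi(\theta)$. Lemma \ref{l:spec} extends it to some $H$, and Theorem \ref{t:op} gives $P$ with principal symbol $\chi H^j$. The zeros of $\chi$ are nowhere dense. So there exists $\theta_1\in B$, close to $\theta$, such that $\chi(\theta_1)H(\theta_1,\nabla\psi(\theta_1))^j\ne0$.

Up to a power of $i$, this number is the leading coefficient of the polynomial $s\mapsto(e^{-is\psi}Pe^{is\psi})(\theta_1)$. Hence there exist $s\in\R$ and a real $\phi\in C^{\infty}$, with compact support in $B$, such that $\int\phi Pe^{is\psi}\ne0$. Let $f=P^*\phi$. By \eqref{e:kill}, $\int fe^{it^{\top}v(x,\cdot)}=0$ for all $x\in\SX$ and $t\in\R^d$, and in particular $\int f=0$. On the other hand, $\int fe^{is\psi}\ne0$. For small $\epsilon>0$, $\PP^*_{\Theta}+\epsilon f\,d\theta$ is a probability with the required properties.
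\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:dist}]
The gradients $t(1,(\tau-x)/|\tau-x|_2)$ are zeros of $\zeta_1^2-\zeta_2^2-\zeta_3^2$, so the rank condition fails. Let $\mu$ be a compactly supported difference of observationally equivalent laws, and let $\mu_j$ be the marginal in $\tau$ of $\alpha^j\mu$. Let $j\in\N_0$ and assume that $\mu_k=0$ for $k<j$. The moment of order $j+1$ of the outcome gives
$$(j+1)\int|x-\tau|_2\,d\mu_j(\tau)+\mu_{j+1}(\R^2)=0$$
on $\SX$, hence for all $|x|_2>1$ by analyticity. Taking the Laplacian in $x$ yields $\int|x-\tau|_2^{-1}d\mu_j(\tau)=0$. We conclude by a classical argument for Riesz potentials. Identify $\R^2$ with $\C$ and write
$$\frac{|x|_2}{|x-\tau|_2}=(1-\tau/x)^{-1/2}(1-\bar\tau/\bar x)^{-1/2}=\sum_{k,n\in\N_0}c_kc_n\tau^k\bar\tau^nx^{-k}\bar x^{-n},$$
where all $c_k$ are positive. So all moments of $\mu_j$ vanish and $\mu_j=0$. By induction this holds for all $j$, hence $\mu=0$.
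\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:poly}]
If a polynomial $q$ vanishes on $U$, the polynomial $q(A(x)^{\top}t)$ vanishes on $\SX\times\R^d$, hence everywhere. So $w(x,t)=A(x)^{\top}t$ is a family, and its map $\Phi_{(x,t)}$ is $\Psi_{x,t}$ up to the order of the components. Lemma \ref{l:rank} and Theorem \ref{t:global} give the two sufficient conditions. Conversely, if $\Psi_{x,t}$ has rank less than $K$ at $\theta$ for all $(x,t)$, the range of $(x,t)\mapsto\J\gamma(\theta)^{\top}A(x)^{\top}t$ is null by Sard's theorem. It is semialgebraic and contains $C_{\theta}$, so $\theta\notin\Omega_R$. The order condition follows from Theorem \ref{t:main}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:panel}]
$\mathcal{R}_P$ holds with $d=p=T$, so the order condition is $K\le2T$. Assume that it holds. Take $\theta$ as in $\mathcal{R}_{PD}$ (ii) and $t=(1,\dots,1)^{\top}$. Let $V$ be the span of the $\partial_{\theta_j}f(\cdot,\theta)$. The kernel of $\J\Psi_{x,t}(\theta)$ is isomorphic to
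$$\{q\in V:\ q(x_k)=q'(x_k)=0,\ k=1,\dots,T\}.$$
The Wronskian of two linearly independent polynomials is nonzero. So, on a space of polynomials of dimension $n$, a double zero at a well chosen point imposes $\min(n,2)$ independent conditions. Choosing $x_1,\dots,x_T$ one after the other makes the kernel trivial, hence $\theta\in\Omega_R$. If $f$ is linear in $\theta$, then $\Psi_{x,t}$ is linear, hence one-to-one. We conclude by Theorems \ref{t:main} and \ref{t:poly}.
\end{proof}

\end{document}
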